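# Tracking Experts with Memory at the Entropy of the Comparison Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for tracking experts with memory charge about $\ln m$ or more for each switch within a pool of $m$ experts, however predictable the order of the switches. For every $h\ge1$ we give an algorithm, running in time $\tilde O(n^h)$ per trial, whose regret is at most the average of the first $h$ empirical conditional entropies of the comparison sequence, plus an arbitrarily small cost per switch and a learning cost. With $h=1$ this removes the second payment for switch times from the bound of Robinson and Herbster. With $h\ge2$ and a predictable order, it falls below Freund's information-theoretic bound as well. Reductions from sparse noisy parity and planted clique give conditional lower bounds that match this trade-off between time and regret.

## 1 Introduction

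In prediction with expert advice a learner combines the forecasts of $n$ experts over $T$ trials, with outcomes that may be adversarial. If the environment changes, it is natural to compare the learner with a sequence of experts that switches $k$ times. Freund asked what can be gained when this sequence keeps returning to a pool of only $m$ experts. Bousquet and Warmuth [2] gave the first efficient answer. The best published bound we know for an efficient algorithm is that of Robinson and Herbster [16].

These bounds exploit the recurrence of experts but ignore their order. Yet recurring environments, such as seasons or the phases of a workload, often follow one another in a few typical ways. Naming the next expert should then cost much less than $\ln m$. The difficulty is that the learner never sees the comparison sequence, so it cannot count transitions. Many experts may look equally good on every trial.

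**Contributions.** We give an algorithm, Replay-$h$, whose regret is bounded by empirical entropies of the comparison sequence. It needs no knowledge of $k$, $m$ or the transitions. For example, suppose each expert has at most $d$ successors. The long-run cost of a switch then falls from about $2\ln(eT/k)+\ln m$ in [16] to about

$$\ln\frac{eT}{k}+\ln d+\frac1h\ln\frac md .$$

We also show that any improvement of the coefficient $1/h$ in our entropy bound solves $h$-sparse noisy parity. Under a planted clique hypothesis, a running-time exponent of $\Omega(h)$ is necessary even for comparison sequences that repeat one cycle.

Section 2 describes the model and earlier bounds. Section 3 presents the algorithm and its regret bound, Section 4 the lower bounds, and Section 5 some limitations. Proofs are deferred to the appendices.

### 1.1 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the set of probability vectors on $[n]$. The binary entropy is $\mathcal H(p)=-p\ln p-(1-p)\ln(1-p)$. For a statement $A$, the bracket $[A]$ is its indicator. A logarithm multiplied by zero is read as zero. We assume $n,T\ge2$.

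## 2 Background

On trial $t$ the learner sees expert predictions $\mathbf x^t\in\mathcal D^n$, chooses $\mathbf w^t\in\Delta_n$, and predicts $\mathrm{pred}(\mathbf w^t,\mathbf x^t)$. An outcome $y^t$ then determines the learner's loss $\ell^t$ and the expert losses $\ell^t_i$. As in [16], the loss is $(c,1/c)$-realizable:

$$\ell(\mathrm{pred}(\mathbf w,\mathbf x),y)\le-c\ln\sum_i w_ie^{-\ell(x_i,y)/c}\qquad\text{for all }\mathbf w,\mathbf x,y.$$

The log loss has this property with $c=1$. Experts may suffer infinite loss, but we only compare with sequences $i_1,\dots,i_T$ of finite loss. The regret is $\mathcal R=\sum_t(\ell^t-\ell^t_{i_t})$. Realizability gives

$$\mathcal R\le c\sum_{t=1}^T\ln\rho^t_{i_t},\qquad\text{where }\ \rho^t_i=\frac{e^{-\ell^t_i/c}}{\sum_jw^t_je^{-\ell^t_j/c}}.\tag{1}$$

**Static setting.** Exponential weights uses $w^{t+1}_i=w^t_i\rho^t_i$ and has regret at most $c\ln n$ against a fixed expert.

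**Switching.** Against $k$ switches, Fixed-Share [6] has regret at most $c\big((k+1)\ln n+(T-1)\mathcal H(\frac k{T-1})\big)$.

**Switching with memory.** Freund's algorithm mixes over all sequences with $k$ switches and pool size $m$. It takes exponential time and guarantees

$$\mathcal R\le c\ln\left[\binom nm\binom{T-1}k m(m-1)^k\right].\tag{2}$$

Improving on [2, 9], Robinson and Herbster proved that two tuned linear-time algorithms, PoDS-$\theta$ and Share-$\theta$, satisfy

$$\mathcal R\le c\left[m\ln n+(T-1)\mathcal H\Big(\frac k{T-1}\Big)+(m-1)(T-2)\mathcal H\Big(\frac{k-m+1}{(m-1)(T-2)}\Big)\right].\tag{3}$$

Two weaknesses remain. First, (3) pays roughly $\ln(T/k)$ twice whenever an expert returns. Second, neither (2) nor (3) distinguishes a cycle through the pool from a uniformly random order. We address both.

### 2.1 Related work

A known Markov prior or automaton on expert sequences can be used efficiently [10, 13, 19], and a single switching rate can be learned [14, 19]. Mixing directly over all transition matrices takes exponential time.

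Our algorithm reuses several ideas. Specialists come from [4], the bookkeeping with awake and sleeping weights from [9], and sleeping experts with internal Markov structure from [11]. Our cap is a projection of the kind used in [7, 16]. Its purpose, to bank gains as they accrue, is that of the lookback strategies in [3]. Staking only a small fraction of each weight resembles Soft-Bayes [15] and the reduction in [20].

A loss of order $1/h$ from windows of length $h$ is familiar from block coding [21] and from the prediction of hidden Markov models, where computational lower bounds are also known [5, 17]. Those windows contain $h$ observed symbols. Ours contain $h$ segments, of arbitrary lengths, of a sequence that is never revealed.

Our first reduction adapts the encoding of noisy parity by an automaton in [8]. Our second is closest to that of Assos, Brahmbhatt and Hazan [1], who prove hardness of long-term memory over continuous decision sets. We use their test based on the learner's gain, together with tuples of vertices as in graph products [12].

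## 3 Replaying windows of experts

### 3.1 The entropy of a comparison sequence

Fix $i_1,\dots,i_T$ and a set of *cuts* $S\subseteq[T-1]$ containing every $t$ with $i_t\ne i_{t+1}$. Put $k=|S|$. Unless we say otherwise, $S$ is exactly the set of switches.

The cuts divide the trials into $k+1$ segments. Let $I_j$ be the expert of segment $j$, and let $j(t)$ be the segment containing trial $t$. Pad this list by setting $I_j=I_1$ for $j<1$ and $I_j=I_{k+1}$ for $j>k+1$.

The *context* of order $r$ lists the experts of the last $r$ segments:

$$\sigma_r(t)=(I_{j(t)-r+1},\dots,I_{j(t)}).$$

It is empty when $r=0$. Let $\xi_t=i_{t+1}$ if $t\in S$, and $\xi_t=0$ otherwise. The *empirical entropy of order $r$* is

$$B_r=\min_P\sum_{t=1}^{T-1}\ln\frac1{P(\xi_t\mid\sigma_r(t))},\tag{4}$$

where $P$ ranges over all conditional distributions on $\{0\}\cup[n]$. The empirical frequencies attain the minimum. A longer context determines a shorter one, so $B_0\ge B_1\ge\cdots$.

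The quantity $B_0$ ignores order and is at most $(T-1)\mathcal H(\frac k{T-1})+k\ln m$. The quantity $B_1$ is the code length under the best Markov chain in hindsight, in which each expert has its own successors and its own leaving rate.

Finally, the *windows* of the sequence are

$$\omega_j=(I_j,\dots,I_{j+h-1}),\qquad 2-h\le j\le k+1 .$$

Let $M_h$ be the number of distinct windows. Then $M_1=m$ and $M_h\le m^h$.

### 3.2 The algorithm

The inputs are $h\ge1$, $\epsilon\in(0,\frac1{2h}]$ and $T$. Define

$$\Gamma=\{0\}\cup\{e^{-\epsilon j}:1\le j\le\lceil\epsilon^{-1}\ln T\rceil\},\qquad G=|\Gamma|,\qquad\kappa=\frac{\epsilon}{1-h\epsilon}.$$

A *routine* consists of a word $(u_1,\dots,u_h)\in[n]^h$ and rates $(\gamma_0,\dots,\gamma_h)\in\Gamma^{h+1}$. There are $Z=n^hG^{h+1}$ routines. Each has a sleeping weight $s$ and awake weights $a_1,\dots,a_h$, where $a_r$ backs expert $u_r$.

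**Algorithm Replay-$h$.** In every routine, initialize $s=(1-h\epsilon)/Z$ and $a_1=\dots=a_h=\epsilon/Z$. On trial $t$, predict with $w^t_i$ proportional to the total awake weight backing expert $i$. Then compute $\rho^t$ from (1) and update every routine as follows.

1. **Loss.** Set $a_r\leftarrow a_r\rho^t_{u_r}$ for all $r$.
2. **Cap.** For $r=1,\dots,h$ in turn, let $g=1$ if $r<h$ and $g=1-\gamma_h$ if $r=h$. If $a_r>g\kappa s$, set
$$(a_r,s)\leftarrow\frac{a_r+s}{1+g\kappa}\,(g\kappa,1).$$
3. **Advance.** For $r=h-1,\dots,1$ in turn, move the amount $\gamma_ra_r$ from $a_r$ to $a_{r+1}$.
4. **Wake.** Set $s\leftarrow s/(1+\epsilon\gamma_0)$, and then $a_1\leftarrow a_1+\epsilon\gamma_0s$.

A trial takes $O(hn^hG^{h+1})$ time, which is $n^h\,\mathrm{polylog}(T)$ for fixed $h$ and $\epsilon$.

### 3.3 The regret bound

**Theorem 1.** *For every $(c,1/c)$-realizable loss, every data sequence, every comparison sequence and every set of cuts containing its switches, Replay-$h$ satisfies*

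$$\mathcal R\le c\left[\frac1h\sum_{r=0}^{h-1}B_r+4\epsilon k+\frac{M_h}{\epsilon}\ln(2nG^2)+\ln(eT)\right].\tag{5}$$

The proof rests on two observations. First, the cap moves a routine's gains into its sleeping weight as they occur, so the routine never pays to identify the trial on which its window ends.

Second, we charge the regret to all overlapping windows at once. Each trial lies in $h$ windows, which accounts for the factor $1/h$. Each switch is coded once with each of the context lengths $0,\dots,h-1$.

The next corollary allows a direct comparison with (3).

**Corollary 2.** *Suppose the comparison sequence has $k$ switches and $m$ distinct experts, and from each expert it switches to at most $d\ge1$ different experts. Then*

$$\frac{\mathcal R}c\le(T-1)\mathcal H\Big(\frac k{T-1}\Big)+k\ln d+\frac kh\ln\frac md+4\epsilon k+\frac{md^{h-1}+2h-2}{\epsilon}\ln(2nG^2)+\ln(eT).$$

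The table gives the bounds on $\mathcal R/(ck)$ as $k\to\infty$, with $\tau=T/k$ and all other parameters fixed. Each entry uses $x\mathcal H(y/x)\le y\ln(ex/y)$.

| Algorithm | Time per trial | Cost per switch |
|---|---|---|
| Fixed-Share [6] | $O(n)$ | $\ln(e\tau)+\ln n$ |
| PoDS-$\theta$, Share-$\theta$ [16] | $O(n)$ | $2\ln(e\tau)+\ln(m-1)$ |
| Freund | exponential | $\ln(e\tau)+\ln(m-1)$ |
| Replay-$1$ | $\tilde O(n)$ | $\ln(e\tau)+\ln m+4\epsilon$ |
| Replay-$h$ | $\tilde O(n^h)$ | $\ln(e\tau)+\ln d+\frac1h\ln\frac md+4\epsilon$ |

For fixed $d$ and $\tau$, the ratio of the last entry to the second or third tends to $1/h$ as $m$ grows. Thus polynomial time suffices to improve both (2) and (3) by any prescribed constant factor on such sequences.

When $k$ is small, the learning cost in (5) can make (3) the better bound. Applying exponential weights to the predictions of Replay-$h$ and Share-$\theta$ gives the minimum of (3) and (5), plus $c\ln2$.

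Taking $S=[T-1]$ makes $B_r/(T-1)$ the usual empirical entropy of order $r$ of the string $i_1\dots i_T$. For a stationary ergodic comparison sequence, the limiting regret per trial is then almost surely at most $c(\frac1hH(i_1,\dots,i_h)+4\epsilon)$, where $H$ is Shannon entropy. This tends to $c$ times the entropy rate as $h\to\infty$.

## 4 The computational cost of remembering order

For the log loss, a general bound cannot beat $B_1$ on average over a Markov source. To see this, let expert $i$ always predict symbol $i$, draw the outcomes from a Markov chain, and compare with the outcome sequence itself. Every learner's expected regret is at least the entropy of that sequence, which is at least $\mathbb E B_1$.

Conversely, exponential time gives regret $B_1+O(md\ln(nT))$, by mixing over all tables of transition counts. The leading term of (5) is at most

$$\tfrac1hB_0+\big(1-\tfrac1h\big)B_1 .$$

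We now show that the weight on $B_0$ reflects a computational obstacle. In this section the loss is the binary log loss and learners are deterministic.

**Sparse parity.** In the $h$-sparse noisy parity problem we receive independent examples $(X,Y)$, with $X$ uniform on $\{0,1\}^N$. We must decide whether $Y$ is an independent fair bit, or the parity of $h$ unknown coordinates flipped with probability $\nu$. For constant $\nu$, the fastest algorithms we know take time $N^{\Theta(h)}$ (see [18]).

**Theorem 3.** *Fix $h\ge2$, $\lambda\in[0,1/h)$ and $\nu\in(0,1/2)$ with $\mathcal H(\nu)<(1-\lambda h)\ln2$. Suppose that, for some constant $C$ and function $f$, a learner guarantees*

$$\mathcal R\le\lambda B_0+(1-\lambda)B_1+Ck+f(m)\ln(nT)$$

*for all data and all comparison sequences. Then, for large $N$, $h$-sparse parity with noise $\nu$ can be decided with error at most $1/10$ by $O(1)$ runs of the learner with $n=O(N)$ and $T=O(\log N)$.*

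Replay-$h$ has a guarantee of this form with $\lambda=1/h$. The reduction therefore applies to every coefficient below the one we achieve.

**Planted clique.** The next result allows an arbitrary constant in front of $B_1$. It concerns only *cyclic* comparison sequences, meaning those with $d=1$.

**Theorem 4.** *Fix $\delta\in(0,1/2)$, $\lambda\in[0,1]$ and $C>0$. Suppose a learner guarantees*

$$\mathcal R\le\lambda B_0+C\big(B_1+k+m\ln(nT)\big)$$

*for all data and all cyclic comparison sequences. Then one run of the learner with $nT\le N^{4\lambda\log_2N+O(1)}$ distinguishes $G(N,1/2)$ from the same graph with a randomly planted clique of size $\lceil N^\delta\rceil$, with error $o(1)$.*

Taking $\lambda=0$, the planted clique conjecture rules out a polynomial-time learner that comes within a constant factor of the exponential-time bound.

Suppose further that planted clique requires time $N^{\Omega(\log N)}$, as proposed in [12]. Then a running time of $(nT)^a$ forces $a=\Omega(1/\lambda)$. Replay-$h$ meets the guarantee with $\lambda=1/h$ and $a=O(h)$, so its exponent is optimal up to a constant factor.

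## 5 Discussion

We replaced the pool-size term in the bound for tracking experts with memory by empirical entropies of the comparison sequence. Time $\tilde O(n^h)$ removes all but a $1/h$ fraction of the gap between $B_0$ and $B_1$.

There are three limitations. The gain from order requires at least quadratic time in $n$ with our algorithm. The learning cost grows with the number of distinct windows, and we have not shown this to be necessary. The lower bounds depend on unproved average-case assumptions. It would be interesting to find natural conditions on the losses under which $B_1$ itself is attainable in quadratic time.

## A Proof of Theorem 1

We select one routine for each distinct window and follow a potential for it. Occurrences of the same window may overlap, so the potential allows several positions of a routine to be in use at once.

**The potential.** Since $\sum_iw^t_i\rho^t_i=1$, the loss step preserves the total awake weight. The other steps move weight within a routine. Hence all the weights always sum to $1$. Sleeping weights remain positive, and the wake step keeps every $w^t_i$ positive.

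For a routine and a set $O\subseteq[h]$, define

$$\Phi(O)=\ln s+\epsilon\sum_{r\in O}\ln\frac{a_r}{\kappa s}=(1-\epsilon|O|)\ln s+\epsilon\sum_{r\in O}\ln\frac{a_r}\kappa .$$

Initially $a_r=\kappa s$, so $\Phi(O)=\ln s\ge-\ln(2Z)$. At all times, concavity of the logarithm and $\epsilon\le\kappa$ give

$$\Phi(O)\le\ln\Big(s+\sum_ra_r\Big)\le0.\tag{6}$$

**Lemma 5.** *Capping position $r$ with parameter $g\in(0,1]$ changes $\Phi(O)$ by at least $[r\in O]\,\epsilon(1-g+\ln g)$.*

*Proof.* The stated bound is nonpositive, so we may assume the cap moves weight. If $r\notin O$, the only relevant change is an increase of $s$, and $\ln s$ has a positive coefficient.

Suppose $r\in O$. Put $z=a_r/(\kappa s)>g$ and $\mu=\kappa/(1+\kappa)$. The new sleeping weight $s'>s$ satisfies

$$\ln\frac{s'}s=\ln(1-\mu+\mu z)-\ln(1-\mu+\mu g)\ge\mu\ln z+\mu(1-g),$$

by concavity and $\ln(1+x)\le x$. The potential changes by

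$$(1-\epsilon|O|+\epsilon)\ln\frac{s'}s+\epsilon\ln\frac gz .$$

The first coefficient is at least $1-h\epsilon+\epsilon=\epsilon/\mu$, and $\ln(s'/s)>0$. The change is therefore at least $\epsilon(\ln z+1-g)+\epsilon\ln(g/z)$, as claimed. ∎

**The selected routines.** Let $\sigma$ be a word of length $r<h$. Among the trials $t<T$ with $\sigma_r(t)=\sigma$, let $\alpha(\sigma)$ be the fraction that are cuts. Set $\alpha(\sigma)=0$ if there are no such trials. Let $Q(\cdot\mid\sigma)$ be the empirical distribution of $i_{t+1}$ at those cuts, or the uniform distribution if there are none. For the empty word, the cut fraction is $\alpha_0=k/(T-1)$.

The minimum in (4) splits as $B_r=B_r'+B_r''$, where

$$B_r'=\sum_{t\in S}\ln\frac1{\alpha(\sigma_r(t))}+\sum_{t\in[T-1]\setminus S}\ln\frac1{1-\alpha(\sigma_r(t))},\qquad B_r''=\sum_{t\in S}\ln\frac1{Q(i_{t+1}\mid\sigma_r(t))}.$$

For $x\in\{0\}\cup[1/T,1]$, let $\langle x\rangle$ be the largest element of $\Gamma$ not exceeding $x$. Then

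$$e^{-\epsilon}x\le\langle x\rangle\le x,\qquad\langle x\rangle<1.\tag{7}$$

Let $\Omega$ be the set of distinct windows. For $u\in\Omega$, let $K_u$ count the indices $j\in\{2,\dots,k+1\}$ with $\omega_j=u$, so that $\sum_uK_u=k$. Select the routine with word $u$ and rates

$$\gamma_0=\Big\langle\frac{K_u}{T-1}\Big\rangle,\qquad\gamma_r=\langle\alpha(u_1,\dots,u_r)\rangle\quad(1\le r<h),\qquad\gamma_h=\langle\alpha_0\rangle .$$

Its *occupied positions* on trial $t$ are

$$O_t(u)=\{r\in[h]:\omega_{j(t)-r+1}=u\}.$$

The definition gives three facts.

- For each $t$ and $r$, exactly one $u\in\Omega$ has $r\in O_t(u)$. This word begins with $\sigma_r(t)$, and in particular $u_r=i_t$.
- If $t<T$ is not a cut, then $O_{t+1}(u)=O_t(u)$.
- If $t$ is a cut, then $O_{t+1}(u)$ is obtained from $O_t(u)$ by deleting $h$, increasing the remaining positions by one, and inserting $1$ if $\omega_{j(t)+1}=u$.

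Call a cut at which $1$ is inserted an *entry* of $u$. There are $K_u$ entries.

Let $\Phi_t(u)$ be the selected routine's potential at the start of trial $t$, with the set $O_t(u)$. Let $\Phi_{T+1}(u)$ be its potential just after the last loss step, with the set $O_T(u)$. For $t<T$ define

$$
f_r(t,u)=\begin{cases}
[t\in S]\ln\frac1{\gamma_r}+[t\notin S]\ln\frac1{1-\gamma_r},&1\le r<h,\\[2pt]
-\gamma_h+[t\notin S]\ln\frac1{1-\gamma_h},&r=h.
\end{cases}
$$

**Lemma 6.** *For $t<T$,*

$$\frac{\Phi_{t+1}(u)-\Phi_t(u)}\epsilon\ge|O_t(u)|\ln\rho^t_{i_t}-\sum_{r\in O_t(u)}f_r(t,u)-\gamma_0-[t\text{ is an entry of }u]\ln\frac1{(1-h\epsilon)\gamma_0}.$$

*For $t=T$, the left side equals $|O_T(u)|\ln\rho^T_{i_T}$.*

*Proof.* By the choice of rates, every term on the right is finite. The argument below thus also shows inductively that the potentials are finite. We start with $O=O_t(u)$ and change it to $O_{t+1}(u)$ while following the four steps.

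*Loss.* Every occupied position backs $i_t$, so the potential changes by exactly $\epsilon|O|\ln\rho^t_{i_t}$. This proves the statement for $t=T$.

*Cap.* By Lemma 5, the caps together contribute at least $\epsilon[h\in O](\gamma_h+\ln(1-\gamma_h))$. Afterwards $a_h/(\kappa s)\le1-\gamma_h$. If $t\in S$ and $h\in O$, we now delete $h$, which adds at least $-\epsilon\ln(1-\gamma_h)$. The total is at least $-\epsilon[h\in O_t(u)]f_h(t,u)$.

*Advance.* This step leaves $s$ unchanged. The new weights satisfy $a_h'\ge a_h$ and, for $r<h$, both $a_r'\ge(1-\gamma_r)a_r$ and $a_{r+1}'\ge\gamma_ra_r$. We keep $O$ if $t\notin S$, and increase its elements by one if $t\in S$. In either case each $r\in O_t(u)$ with $r<h$ contributes at least $-\epsilon f_r(t,u)$.

*Wake.* No awake weight decreases, while $\ln s$ decreases by at most $\epsilon\gamma_0$ and has coefficient in $[0,1]$. This costs at most $\epsilon\gamma_0$. Afterwards $a_1/(\kappa s)\ge\epsilon\gamma_0/\kappa=(1-h\epsilon)\gamma_0$. At an entry we insert $1$, which contributes at least $\epsilon\ln((1-h\epsilon)\gamma_0)$. ∎

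*Proof of Theorem 1.* Sum Lemma 6 over $t$ and $u\in\Omega$. We have $\sum_u|O_t(u)|=h$. By (6) and the initial value of the potential, $\Phi_{T+1}(u)-\Phi_1(u)\le\ln(2Z)$. Together with (1) this gives

$$\frac{h\mathcal R}c\le\frac{M_h}\epsilon\ln(2Z)+\sum_{r=0}^hF_r,\tag{8}$$

where

$$F_0=\sum_{u\in\Omega}\Big((T-1)\gamma_0(u)+K_u\ln\frac1{(1-h\epsilon)\gamma_0(u)}\Big),\qquad F_r=\sum_{t<T}f_r(t,\omega_{j(t)-r+1})\quad(r\ge1).$$

For $1\le r<h$, the rate in the $t$-th term of $F_r$ is $\langle\alpha(\sigma_r(t))\rangle$. Hence (7) and $e^{-\epsilon}\ge1-\epsilon$ give

$$F_r\le B_r'+\epsilon k\quad(1\le r<h),\qquad F_h\le-k+\epsilon k+(T-1-k)\ln\frac1{1-\alpha_0}.\tag{9}$$

Using (7) and $\ln\frac1{1-h\epsilon}\le2h\epsilon$, we also have

$$F_0\le\sum_uK_u\ln\frac{e(T-1)}{K_u}+(2h+1)\epsilon k.\tag{10}$$

It remains to bound the sum in (10). For $K_u>0$ and any $x_u>0$, the inequality $\ln y\le y-1$ gives

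$$K_u\ln\frac{e(T-1)}{K_u}\le(T-1)x_u+K_u\ln\frac1{x_u}.$$

Call an index $j\in\{2,\dots,k+1\}$ *late* if $j+h-1>k+1$. At most $h-1$ indices are late. Choose

$$x_u=\alpha_0\prod_{r=0}^{h-1}Q(u_{r+1}\mid u_1,\dots,u_r)+\frac{[u=\omega_j\text{ for some late }j]}{T-1}.$$

The product defines a probability distribution on $[n]^h$, so $\sum_u(T-1)x_u\le k+h-1$.

Next, $\sum_uK_u\ln(1/x_u)=\sum_{j=2}^{k+1}\ln(1/x_{\omega_j})$. A late index contributes at most $\ln T$. Any other index contributes at most

$$\ln\frac1{\alpha_0}+\sum_{r=0}^{h-1}\ln\frac1{Q(I_{j+r}\mid I_j,\dots,I_{j+r-1})}.$$

The $r$-th summand is the term of $B_r''$ belonging to the cut that starts segment $j+r$. Different indices $j$ give different terms, and all terms of $B_r''$ are nonnegative and finite. Therefore

$$\sum_uK_u\ln\frac{e(T-1)}{K_u}\le k+k\ln\frac1{\alpha_0}+\sum_{r=0}^{h-1}B_r''+(h-1)\ln(eT).\tag{11}$$

Combine (9)–(11). The terms $k$ and $-k$ cancel, and the two terms containing $\alpha_0$ add up to $B_0'$. Thus

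$$\sum_{r=0}^hF_r\le\sum_{r=0}^{h-1}B_r+(3h+1)\epsilon k+(h-1)\ln(eT).$$

Substitute this into (8), use $\ln(2Z)\le h\ln(2nG^2)$, and divide by $h$. ∎

## B Proof of Corollary 2

In (4), give a cut probability $k/(T-1)$. Choosing the next expert uniformly from the pool shows that $B_0\le(T-1)\mathcal H(\frac k{T-1})+k\ln m$. Choosing it uniformly from the current expert's successors shows that $B_r\le B_1\le(T-1)\mathcal H(\frac k{T-1})+k\ln d$ for $r\ge1$.

At most $2(h-1)$ windows use padding, and the others take at most $md^{h-1}$ values. The result now follows from Theorem 1. ∎

## C Proof of Theorem 3

Both reductions test the learner's *gain* $W=T\ln2-\sum_t\ell^t$. Suppose the outcomes are independent fair bits, jointly independent of the table of all expert predictions. Given that table, $e^{-\sum_t\ell^t}$ is a probability distribution on outcome strings. Hence $\mathbb Ee^W=1$, and

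$$\Pr(W\ge x)\le e^{-x}.\tag{12}$$

**Construction.** Let $L\ge2$ and $J$ be integers chosen below. Draw a uniformly random colouring $\chi:[N]\to[h]$, and set $\chi(0)=h+1$.

There are $J$ episodes, each using $L$ fresh examples. Within an episode, let $X_v\in\{0,1\}^L$ list the values of coordinate $v$, and let $X_0$ list the labels. The episode has $h+1$ blocks of $L$ trials. The outcomes in block $r$ form a fresh uniform string $U_r$.

The experts are the triples $(v,x,z)$ with $0\le v\le N$ and $x,z\in\{0,1\}^L$. In block $\chi(v)$, this expert predicts the bits of $U_{\chi(v)}\oplus X_v\oplus x$ with certainty. Elsewhere it predicts $1/2$. The component $z$ serves only as a label. Thus $n=(N+1)4^L$ and $T=J(h+1)L$.

**Random labels.** All the strings $X_v$, including $X_0$, are independent and uniform. The strings $U_{\chi(v)}\oplus X_v$ are then jointly independent of the outcomes, so (12) applies.

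**Parity labels.** With probability $h!/h^h\ge e^{-h}$ the relevant coordinates receive distinct colours. In that case name them $v_1,\dots,v_h$, with $\chi(v_r)=r$. Consider the comparison sequence that uses

$$(v_r,\ X_{v_r},\ X_{v_1}\oplus\dots\oplus X_{v_{r-1}})\ \text{ in block }r\le h,\qquad(0,X_0,0)\ \text{ in block }h+1 .$$

Its loss is zero, and it has $k<J(h+1)$ and $m\le(h+1)4^L$.

To bound its entropies, use cut probability $1/L$, which costs at most $\ln(eL)$ per block. Put $\beta=(h+1)\ln(eL(h+1))$.

There are $2^L$ possible experts in each of the first and last blocks, and $4^L$ in every other block. Choosing a block uniformly, and then one of its possible experts uniformly, gives

$$B_0\le J(2hL\ln2+\beta).$$

Given the current expert $(v,x,z)$, the first and third components of the next expert are determined. Code its second component uniformly, except on entering block $h+1$. There it equals $x\oplus z\oplus E$, where $E$ is the noise string, and we code it using the law of $E$. For fixed $L$ and $J\to\infty$, the law of large numbers gives, with probability $1-o(1)$,

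$$B_1\le J(hL\ln2+L\mathcal H(\nu)+\beta+1).$$

Let $f^*\ge1$ be an upper bound for $f$ on $\{1,\dots,(h+1)4^L\}$. Since $W=T\ln2-\mathcal R$, the assumed guarantee implies

$$W\ge J\Big[L\big((1-\lambda h)\ln2-\mathcal H(\nu)\big)-\beta-1-C(h+1)\Big]-f^*\ln(nT).$$

As $\beta$ is logarithmic in $L$, a large enough constant $L$ makes the bracket at least $2$. With $J=\lceil2f^*\ln N\rceil$, we obtain $W\ge J$ for large $N$.

**The test.** Make $\lceil3e^h\rceil$ independent runs, and answer "parity" if any has $W\ge J$. The error is $o(1)$ for random labels, by (12), and at most $e^{-3}+o(1)$ for parity labels. ∎

## D Proof of Theorem 4

**Construction.** Choose a constant integer $L_0\ge2$ such that

$$C(2\ln(eL)+3)+1\le\tfrac12L\ln2\qquad\text{for all }L\ge L_0 .$$

Set $L=\lceil4\lambda\log_2N\rceil+L_0$ and $D=\lceil N^{\delta/2}\rceil$. Call the first $\lfloor N/2\rfloor$ vertices *rows*. Divide the other vertices as evenly as possible into $DL$ groups, arranged in $D$ layers of $L$ groups.

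One *idle* expert always predicts $1/2$. For each layer, there is also one expert for every way of choosing a vertex from each group of that layer.

Process the rows in order. Each row $p$ starts with a trial on which all experts predict $1/2$, followed by one trial per group, layer by layer. Every outcome $y$ is a fresh fair bit. On the trial of a group, an expert that chose vertex $v$ from this group predicts with certainty: it predicts $y$ if $pv$ is an edge, and $1-y$ otherwise. All other experts predict $1/2$.

For large $N$ we have $n\le N^L$ and $T=\lfloor N/2\rfloor(DL+1)\le N^2$. This gives the stated bound on $nT$.

**No clique.** Each pair $pv$ is used on a single trial, and its edge indicator is an independent fair bit. The table of predictions is therefore independent of the outcomes. By (12), $\Pr(W\ge D)\le e^{-D}$.

**Planted clique.** A given group misses the clique with probability at most $\exp(-N^\delta/(3DL))$. So, with probability $1-o(1)$, every group meets the clique. Also with probability $1-o(1)$, the number $K$ of rows in the clique is at least $N^\delta/3$.

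Fix one clique vertex in each group, which determines one expert per layer. The comparison sequence follows these $D$ experts on the group trials of clique rows, and the idle expert on all other trials. It is cyclic, with $m=D+1$ and $k\le K(D+1)$. Its loss is $(T-KDL)\ln2$.

Since $Tm=N^{1+\delta+o(1)}$, for large $N$ we have

$$B_0\le k\ln(eTm)\le2KD\ln N .$$

For $B_1$, leave the idle expert with probability $1/T$ and every other expert with probability $1/L$. For large $N$ this gives

$$B_1\le1+K\ln T+KD\ln(eL)\le2KD\ln(eL).$$

Moreover $k\le2KD$ and $m\ln(nT)=O(D\log^2N)\le KD$. The assumed guarantee now yields

$$W=KDL\ln2-\mathcal R\ge KD\big[L\ln2-2\lambda\ln N-C(2\ln(eL)+3)\big]\ge KD,$$

where the last step uses $2\lambda\ln N\le\frac12L\ln2$ and the choice of $L_0$.

The test that reports a clique exactly when $W\ge D$ therefore has error $o(1)$. ∎
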